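# Finite Coinduction and the Critical Discount Factor of Iterated Open Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibria of an infinitely iterated open game are established by coinduction. This paper determines how far *finite* coinductive proofs reach when rewards are discounted. Take a stage game with finitely many public signals, bounded rewards and an equilibrium function that ignores additive constants, and allow public randomisation. Every equilibrium payoff at one discount factor is then the exact payoff of an exact finite-state equilibrium at every larger one. For finite games with rational data, the critical discount factor of a rational payoff is therefore computable.

Two universality theorems for rational two-player games in mixed strategies show that this is sharp. At any fixed rational discount factor, every effectively closed subset of the unit square occurs as the top part of an equilibrium payoff set, and no effective proof system covers the critical factor itself. Without public randomisation, the critical factors in $(0,1)$ are exactly the left-computable reals.

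## 1. Introduction

Coinduction proves a fact about an infinite behaviour by exhibiting an invariant, and it becomes a practical method when the invariant is finite. Can finite invariants establish every equilibrium payoff of an infinitely repeated game? In the Prisoners' Dilemma, the two states of the grim trigger strategy prove that cooperation is sustainable once the discount factor reaches a critical value. In general, however, an equilibrium keeps its promises by making further promises, and it may need infinitely many of them.

Ghani, Kupke, Lambert and Nordvall Forsberg (2018) constructed the infinite iteration of an open game as a final coalgebra, and left coinductive reasoning tools for future work. Their equilibrium function takes the utility as an argument, so one iterated game carries the equilibria for all discount factors together. Looking across discount factors is what makes a completeness theorem possible. We prove three things.

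* **Finite coinduction is complete away from the critical factor.** Suppose that signals are finite in number, rewards are bounded, equilibria ignore additive constants, and public randomisation is available. Then every equilibrium payoff at $\delta$ is a finite-state equilibrium payoff at every $\delta'>\delta$ (Theorem 6). Neither the payoff nor the incentives are approximated. Consequently the critical discount factor of a rational payoff in a rational finite game is computable, for any number of players, mixed strategies and imperfect public monitoring (Theorem 7).
* **The exception is unavoidable.** Fix a rational $\delta$ and an effectively closed $C\subseteq[0,1]^2$. Some rational bimatrix game has mixed equilibrium payoffs consisting of $C$ and of points with negative total payoff. Public randomisation adds only lotteries over such points (Theorem 14). So no sound effective proof system is complete at the critical factor.
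* **Public randomisation is necessary.** Without it, the discount factors that sustain a given payoff of a rational bimatrix game in mixed strategies can form any effectively closed subset of a sufficiently short interval. The least such factor can be any left-computable real in $(0,1)$ (Theorem 17).

**Related Work.** Open games are due to Ghani, Hedges, Winschel and Zahn (2018), and Ghani et al. (2020) add mixed strategies. Abramsky and Winschel (2017) give a sound coinduction rule for subgame perfection.

In economics the corresponding rule is the self-generation of Abreu, Pearce and Stacchetti (1990). Facts 3 and 4 below are theirs in substance, and Lemma 5 is the computation behind their monotonicity theorem. Moving continuation payoffs into the interior of a convex set is familiar from Fudenberg, Levine and Maskin (1994). Judd, Yeltekin and Conklin (2003) compute inner and outer polytope approximations. Kalai and Stanford (1988) approximate equilibria by finite automata, but obtain $\varepsilon$-equilibria. Abreu and Sannikov (2014) prove that the payoff set is a polygon for two players with pure strategies, perfect monitoring and public randomisation. Corollary 15 shows that mixed strategies behave very differently.

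Critical factors have been calculated for particular families by Stahl (1991) and Berg and Kärki (2018). Without public randomisation, Mailath, Obara and Sekiguchi (2002) and Yamamoto (2010) show that monotonicity in $\delta$ fails, and Berg and Schoenmakers (2017) construct mixed equilibria. For comparison with Theorem 14, the Nash payoffs of a bimatrix game played once form a finite union of rectangles (Lehrer, Solan and Viossat, 2011). Undecidability for games with states and at least three players was proved by Ummels and Wojtczak (2011) and Bouyer, Markey and Stan (2014). Brice, Henzinger and Thejaswini (2026) regain decidability for stopping games by relaxing incentives, whereas we keep incentives exact and relax the discount factor.

**Structure of the paper.** Section 2 fixes the model. Section 3 proves completeness and computability. Section 4 develops two tools, which Sections 5 and 6 use for the two universality theorems. Section 7 concludes.

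## 2. Preliminaries

We write $\Delta X$ for the finitely supported distributions on $X$. Semialgebraic sets are always defined over $\mathbb Q$, and discount factors lie in $(0,1)$.

**Definition 1 (Stage game).** A *stage game* consists of

* a set $\Sigma$ of strategy profiles and a finite set $Y$ of public signals,
* a play function $P:\Sigma\to\Delta Y$,
* a bounded reward function $r:\Sigma\to\mathbb R^n$, and
* an equilibrium function $E:(Y\to\mathbb R^n)\to\mathcal P\Sigma$ with $E(k+c)=E(k)$ for every constant $c\in\mathbb R^n$.

It is *effective* if $\Sigma$ is compact and semialgebraic, $P$ and $r$ are continuous and semialgebraic, and the graph of $E$ is closed and semialgebraic.

This is a state-free open game with random play, in which $k$ is the utility of the later rounds. A finite game with payoffs $u$ and signal distribution $\pi$ gives an example. Here $\Sigma$ is the set of mixed profiles, and $E(k)$ is the set of Nash equilibria of $a\mapsto u(a)+\sum_y\pi(y\mid a)k(y)$. The example is effective if $u$ and $\pi$ are rational, and remains so if we allow only pure profiles. A *bimatrix game* is the case of two players with mixed profiles, in which the signal is the realised pair of actions.

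**Definition 2 (Machine).** A *machine* is a coalgebra $\langle\mathrm{now},\mathrm{ltr}\rangle:\mathcal S\to\Sigma\times(\Delta\mathcal S)^Y$. Its *value* at $\delta$ is the unique bounded solution of
$$\mathrm{val}(s)=(1-\delta)\,r(\mathrm{now}\,s)+\delta\sum_y P(\mathrm{now}\,s)(y)\;\mathrm{val}(\mathrm{ltr}\,s\,y),$$
where $\mathrm{val}$ is extended linearly to lotteries. The machine is an *equilibrium* if every state satisfies
$$\mathrm{now}\,s\in E\big(y\mapsto\tfrac{\delta}{1-\delta}\,\mathrm{val}(\mathrm{ltr}\,s\,y)\big).$$

The state is public, so the lotteries model public randomisation. Let $\bar V_\delta$ be the set of values of lotteries over the states of equilibrium machines. Such a value is a *finite-state payoff* if the machine can be taken finite. Let $V_\delta\subseteq\bar V_\delta$ be the set of values of states of equilibrium machines with deterministic $\mathrm{ltr}$.

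For finite games, $\bar V_\delta$ and $V_\delta$ are the usual perfect public equilibrium payoffs with and without public randomisation. For bimatrix games they are the subgame-perfect payoffs (Mailath and Samuelson, 2006, Sections 2.5 and 7.3).

A pair $(\sigma,w)$ with $w:Y\to\mathbb R^n$ *generates* $v$ at $\delta$ if
$$\sigma\in E\big(\tfrac{\delta}{1-\delta}w\big)\qquad\text{and}\qquad v=(1-\delta)r(\sigma)+\delta\sum_yP(\sigma)(y)\,w(y).$$
Let $B_\delta W$ be the set of points generated with $w$ taking values in $W$. For a bimatrix game, these are the Nash payoffs of the games $(1-\delta)u+\delta w$. An *invariant* is a bounded set $I$ with $I\subseteq B_\delta(\operatorname{conv}I)$. The next two facts are proved in the appendix.

**Fact 3 (Coinduction).** *$V_\delta$ is the greatest bounded $W$ with $W\subseteq B_\delta W$. The set $\bar V_\delta$ is bounded, contains every invariant, and equals $\operatorname{conv}B_\delta\bar V_\delta$. The finite-state payoffs are exactly the points in the convex hulls of finite invariants.*

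**Fact 4 (Outer approximation).** *For an effective game, $\bar V_\delta=\bigcap_mK_m(\delta)$ for a decreasing sequence of compact sets. The graphs $\{(\delta,v):v\in K_m(\delta)\}$ are closed in $(0,1)\times\mathbb R^n$ and semialgebraic, with descriptions computable from $m$ and the game. The same holds for $V_\delta$.*

A subset of $\mathbb R^d$ is *effectively closed* if its complement is the union of a computably enumerable family of rational open boxes. A real is *left-computable* if the rationals below it are computably enumerable. The first-order theory of the reals is decidable (Tarski, 1951). So by Fact 4, for an effective game the graphs of $\delta\mapsto V_\delta$ and $\delta\mapsto\bar V_\delta$ meet every compact rational box in $(0,1)\times\mathbb R^n$ in an effectively closed set.

## 3. Completeness of Finite Coinduction

Fix any stage game and $\delta<\delta'$. Put
$$\lambda=\frac{1-\delta'}{1-\delta},\qquad\mu=\frac{\lambda\delta}{\delta'},\qquad\text{so that }0<\mu<\lambda<1 .$$
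Additional patience lets us shrink a payoff and its continuations towards any point. The continuations shrink more than the payoff does.

**Lemma 5.** *If $(\sigma,w)$ generates $x$ at $\delta$, then for every $v\in\mathbb R^n$ the pair $(\sigma,\,v+\mu(w-v))$ generates $v+\lambda(x-v)$ at $\delta'$.*

*Proof.* We have $\frac{\delta'}{1-\delta'}\mu=\frac{\delta}{1-\delta}$, so the argument of $E$ changes only by a constant. The payoff equation follows from $1-\delta'=\lambda(1-\delta)$, $\delta'\mu=\lambda\delta$ and $\delta'(1-\mu)=1-\lambda$. ∎

A payoff may lie on the boundary of $\bar V_\delta$ for a whole range of discount factors, so we cannot simply work in the interior. We shrink within one face at a time, and use the fact that a continuation which leaves a face must enter a larger one.

We need the following about a convex set $W\subseteq\mathbb R^n$, closed or not (Rockafellar, 1970, Section 18). Every $v\in W$ lies in the relative interior of a unique face $F(v)$. Any face containing $v$ contains $F(v)$. A face strictly contained in another has smaller dimension.

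**Theorem 6 (Completeness).** *For every stage game and all $\delta<\delta'$, every $v\in\bar V_\delta$ is a finite-state payoff at $\delta'$.*

*Proof.* Put $W=\bar V_\delta$. We construct a finite invariant at $\delta'$ whose convex hull contains $v$, by downward induction on the dimension of $F=F(v)$. So assume this has been done for all points whose face has larger dimension. Write $x^\lambda=v+\lambda(x-v)$ and $x^\mu=v+\mu(x-v)$, and likewise for sets.

Since $v$ is in the relative interior of the bounded set $F$, the set $v+\frac\mu\lambda(\operatorname{cl}F-v)$ is a compact subset of that relative interior. It is therefore contained in $\operatorname{conv}X$ for some finite $X\subseteq F$. By Fact 3, each point of $X$ is a convex combination, with positive weights, of points of $B_\delta W\subseteq W$. These points lie in $F$ because $F$ is a face. Replacing $X$ by them, we obtain
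$$X\subseteq F\cap B_\delta W,\qquad v\in F^\mu\subseteq\operatorname{conv}X^\lambda .$$

For each $x\in X$ choose a pair $(\sigma_x,w_x)$ that generates $x$ at $\delta$, with $w_x$ taking values in $W$. By Lemma 5, $x^\lambda$ is generated at $\delta'$ with the continuations $w_x(y)^\mu$. There are two cases for each continuation.

* If $w_x(y)\in F$, then $w_x(y)^\mu\in\operatorname{conv}X^\lambda$.
* If $w_x(y)\notin F$, then $v'=w_x(y)^\mu$ lies strictly between $v$ and $w_x(y)$. The face $F(v')$ contains both of these points, so it strictly contains $F$. By induction, $v'\in\operatorname{conv}I_{x,y}$ for a finite invariant $I_{x,y}$ at $\delta'$.

Let $I$ be the union of $X^\lambda$ and the sets $I_{x,y}$. It is finite because $X$ and $Y$ are. Each of its points is generated at $\delta'$ with continuations in $\operatorname{conv}I$, and $v\in\operatorname{conv}I$. ∎

For a target $T\subseteq\mathbb R^n$, define the *critical discount factor*
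$$\delta^*(T)=\inf\{\delta:\bar V_\delta\cap T\neq\emptyset\},\qquad\inf\emptyset=1 .$$

**Theorem 7.** *Let a stage game be given.*

1. *For every $T$ and every $\delta\ne\delta^*(T)$, the set $\bar V_\delta$ meets $T$ if and only if $T$ contains a finite-state payoff at $\delta$.*
2. *For all but countably many $\delta$, the finite-state payoffs are dense in $\bar V_\delta$.*
3. *There is an algorithm which, given an effective game, a closed semialgebraic $T$ and a rational $\varepsilon>0$, computes $\delta^*(T)$ to within $\varepsilon$.*

*Proof.* (1) Below $\delta^*(T)$ both sides are false. Above it both are true, by Theorem 6.

(2) If density fails at $\delta$, then some rational box $T$ meets $\bar V_\delta$ but contains no finite-state payoff. By (1), $\delta=\delta^*(T)$. There are countably many such boxes.

(3) Given rational $\delta<\delta'$, test the following two statements for $m=1,2,\dots$:

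* $K_m(\delta)\cap T=\emptyset$;
* there is an invariant at $\delta'$ with at most $m$ points whose convex hull meets $T$.

Both are first-order sentences over the reals, hence decidable. If $\bar V_\delta$ misses $T$, the first eventually holds by compactness. Otherwise the second eventually holds by Theorem 6. So the search halts.

The second statement implies $\delta^*(T)\le\delta'$. The first implies $\delta^*(T)\ge\delta$, since $\bar V_\delta$ increases with $\delta$ by Theorem 6. Start with the interval $[0,1]$ and repeatedly take $\delta,\delta'$ to be the trisection points of the current interval. Each round discards a third of it. ∎

## 4. Clause Systems and Assembled Games

To show that these results are sharp, we make the greatest fixpoint of $B_\delta$ carry out computations. We first do so for a simpler kind of fixpoint, and then describe how small games can be combined into one stage game.

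**Definition 8.** A *clause system* has finitely many unary predicate symbols and finitely many clauses
$$X_0(t_0)\leftarrow X_1(t_1),\dots,X_k(t_k),\qquad(t_0,\dots,t_k)\in A,$$
where $A$ is a rational affine subspace. An *interpretation* assigns a bounded subset of $\mathbb R$ to each symbol. It is *supported* if every true atom is the head of a clause instance with true premises. We require all supported interpretations to lie within $[0,1]$, so that their union is the greatest one.

A *query* is like a clause, with a pair $(x,y)$ in place of the head. Its *answers* are the pairs that have an instance whose premises are true in the greatest supported interpretation.

We write clauses with affine expressions as arguments. The next proof codes stacks by points of Cantor sets, as in Moore (1990).

**Lemma 9.** *Every effectively closed $C\subseteq[0,1]^2$ is the set of answers to a query over some clause system. The query and the clauses have at most 19 premises each.*

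*Proof.* For a binary stream $\alpha$ put $\langle\alpha\rangle_b=\sum_{m\ge1}\alpha_mb^{-m}$. For $b\in\{8,512\}$ and $\epsilon\in\{0,1\}$ take the clauses
$$\mathsf K_b\Big(\frac{\epsilon+s}{b}\Big)\leftarrow\mathsf K_b(s),\qquad
\mathsf{Eq}\Big(\frac{\epsilon+s}{8}+2\,\frac{\epsilon+s'}{512}\Big)\leftarrow\mathsf K_8(s),\ \mathsf K_{512}(s'),\ \mathsf{Eq}(s+2s').$$
In a supported interpretation, unfolding and boundedness show that every element of $\mathsf K_b$ has the form $\langle\alpha\rangle_b$. Every element of $\mathsf{Eq}$ thus has the form $\langle\alpha\rangle_8+2\langle\alpha'\rangle_{512}$. This number determines $(\alpha,\alpha')$, because its octal digits are at most 3. The clauses then say that the coded pairs form a bisimulation, so $\alpha=\alpha'$.

Now take a deterministic machine with eight binary stacks $\alpha^1,\dots,\alpha^8$. The last two start with zeros and serve as a Turing tape. The first six hold the octal digits of
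$$x=\langle\alpha^1\rangle_8+2\langle\alpha^2\rangle_8+4\langle\alpha^3\rangle_8,\qquad y=\langle\alpha^4\rangle_8+2\langle\alpha^5\rangle_8+4\langle\alpha^6\rangle_8 .$$
These pairs range over all of $[0,1]^2$. The machine alternates between reading digits and enumerating the boxes that make up the complement of $C$. It halts when a listed box contains the closed square determined by the digits read. So it runs forever exactly when $(x,y)\in C$.

Code the stacks by $\sum_i2^{i-1}\langle\alpha^i\rangle_{512}\in[0,1]$. The code is injective, since its digits in base 512 are at most 255. For a word $\omega$, let $[\omega]$ be the affine map $\langle\alpha\rangle_{512}\mapsto\langle\omega\alpha\rangle_{512}$. Suppose a transition from control state $\mathsf q$ to $\mathsf q'$ replaces the top symbols $\epsilon_i$ by the words $\omega_i$. For it, add the clause
$$\mathsf{Run}_{\mathsf q}\Big(\sum_i2^{i-1}[\epsilon_i]s_i\Big)\leftarrow\mathsf K_{512}(s_1),\dots,\mathsf K_{512}(s_8),\ \mathsf{Run}_{\mathsf q'}\Big(\sum_i2^{i-1}[\omega_i]s_i\Big).$$
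The halting state has no clause. By injectivity, a supported $\mathsf{Run}_{\mathsf q}$ contains only codes of configurations from which the machine runs forever. Conversely, taking all the numbers just described for $\mathsf K_b$, $\mathsf{Eq}$ and $\mathsf{Run}_{\mathsf q}$ gives a supported interpretation, which is therefore the greatest.

The query has $x=s_1+2s_2+4s_3$ and $y=s_4+2s_5+4s_6$. Its premises are $\mathsf K_8(s_i)$, $\mathsf K_{512}(s_i')$ and $\mathsf{Eq}(s_i+2s_i')$ for $i\le6$, together with $\mathsf{Run}_{\mathsf q_0}(\sum_{i\le6}2^{i-1}s_i')$ for the initial state $\mathsf q_0$. ∎

**Definition 10.** Suppose we are given:

* finitely many bimatrix games, called *blocks*;
* for each block and player, finitely many *guards*, which are linear forms in the opponent's probabilities on that block;
* a finite set $Z\subseteq[0,1]^2$ containing $0$;
* a number $L>0$ at least as large as every coefficient of every guard.

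In the *assembled game*, player $i$ has three kinds of action.

* An action of a block pays as in that block against actions of the same block, and $-L$ otherwise.
* A guard pays its coefficient against an action of its block, and $0$ otherwise.
* An action $\zeta\in Z$ pays $\zeta_i$ against $\zeta$, and $0$ otherwise.

A mixed profile is *idle* if neither player uses a block action. Its reward then lies in $\operatorname{conv}Z$. Each $(\zeta,\zeta)$ is a Nash equilibrium of the stage game, so $Z\subseteq V_\delta$ and $(1-\delta)Z+\delta W\subseteq B_\delta W$ for every $W$.

Given a block, we write $p$ and $q$ for the restrictions to it of the mixed actions of players 1 and 2. Their total masses are $|p|$ and $|q|$.

**Lemma 11.** *Let $c\ge1$ bound the absolute payoffs within blocks, and put $M=2c/(1-\delta)$. Then $\bar V_\delta\subseteq[0,2c]^2$. Suppose $(\sigma,w)$ generates $v$ with $w$ in $\bar V_\delta$, and player 1 uses an action of some block. Then $1-|q|\le M/L$, and $g(q)\le M$ for each of her guards $g$ for that block. The same holds for player 2.*

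*Proof.* The action $0\in Z$ gives $\inf v_i\ge\delta\inf v_i$ over $\bar V_\delta$, so equilibrium payoffs are nonnegative. By the choice of $L$, the two payoffs in any cell sum to at most $2c$. This proves the first claim.

The block action is a best reply, so $0\le v_1\le(1-\delta)\big(c-L(1-|q|)\big)+2c\delta$. The guard is not a profitable deviation, so $(1-\delta)g(q)\le v_1\le2c$. ∎

Note that $M$ depends neither on the guards nor on $L$. Steep guards and a large $L$ therefore confine $q$ to any chosen neighbourhood of a given polytope of distributions.

## 5. Universality at a Fixed Discount Factor

Fix a rational $\delta$, an integer $N\ge1$ and an effectively closed $C\subseteq[0,1]^2$. We build a game whose equilibrium payoffs consist of $C$ and of points in the wedge
$$U_N=\{(x,y):Nx+y\le-1,\ \ x+Ny\le-1\}.$$
Public randomisation fills in convex hulls. We therefore store the predicates in extreme points, along a parabola.

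### 5.1 Definition of the game

Let $\gamma(t)=(t,1-t^2)$ and $\Gamma=\{v\in[0,1]^2:v_2\le1-v_1^2\}$. We use three parts of $\Gamma$.

* The chord $S$ from $\gamma(0.4)$ to $\gamma(0.6)$ serves to compare numbers. It lies on the line $v_1+v_2=h:=1.24$ and has midpoint $o=(0.5,0.74)$.
* The arc $\gamma(J)$, where $J=[0.8,0.85]$, stores the predicates. Its bounding rectangle is $R$.
* The rectangle $\Omega=\phi([0,1]^2)$ displays the answers. Here $t_*=0.2/N^2$ and
$$\phi(x,y)=\gamma(t_*)+\tau\big(x-1,\ \tfrac{0.4}{N}(y-1)\big).$$

Let $Z_S$ be a set of equally spaced points of $S$, including its ends, with $S=(1-\delta)Z_S+\delta S$. Any sufficiently fine spacing will do. Put $Z=\{0,(1,0),(0,1)\}\cup Z_S$.

To choose $\tau$, let $s\in\{0.4,\,0.4/N^2\}$ and $n_s(v)=(s,1)\cdot(v-\gamma(t_*))$. Then $n_s(\gamma(t))=-(t-t_*)(t+t_*-s)$, which is negative for $t=0$ and for $t\ge0.4$. Also $n_s(0)<0$. So there is $\nu>0$ with $n_s\le-\nu$ on $Z\cup\gamma(J)$, while $n_s\le0$ on $\Omega$.

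The two functions $n_s\circ\phi$ are fixed positive multiples of $\tau(Nx+y-N-1)$ and $\tau(x+Ny-N-1)$. Hence we can fix a rational $\tau\in(0,t_*)$ such that
$$n_s(v)\le-(1-\delta)\nu\text{ for both }s\quad\Longrightarrow\quad\phi^{-1}(v)\in U_N.\tag{1}$$

The polygon $\operatorname{conv}(Z\cup R\cup\Omega)$ lies in $\Pi=\{v\in[0,1]^2:v_1+v_2\le h\}$. It meets the line $v_1=1$ only at $(1,0)$, and the line $v_2=1$ only at $(0,1)$. So for some rational $\Lambda>1$ its points satisfy
$$v_2\le\Lambda(1-v_1),\qquad v_1\le\Lambda(1-v_2).\tag{2}$$
Finally, fix rationals $0<\theta'<\theta<1$ with $\delta(2/\theta'-1)<1$.

**Variables.** Apply Lemma 9 to $C$. Choose rational affine embeddings $\iota_X:[0,1]\to J$ with disjoint images, one for each predicate symbol. Let $J^*\subseteq J$ be the image of the greatest supported interpretation.

Consider a clause or the query. Restrict its variables to $[0,1]$, and replace the argument of each atom by its image $t\in J$. For each such $t$ add a variable $\hat t\in[0.8^2,0.85^2]$. The vector $z$ of all variables now ranges over a rational polytope $Q$, and we discard the clause or query if $Q$ is empty.

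Call $z$ *exact* if $\hat t=t^2$ for every $t$. Put $\mathrm{hd}\,z=(t_0,1-\hat t_0)\in R$ for a clause, and $\mathrm{hd}\,z=\phi(x,y)\in\Omega$ for the query.

**Blocks.** Each $Q$ gives one square block. Player 2's mixed action $q$ encodes a point $z\in Q$, and player 1's mixed action $p$ encodes a point $z'\in Q$. We will enforce the following *tests*, each of the form $f(z)=f'(z')$:
$$\frac1{1+z_k}=\frac1{1+z'_k}\ \text{ for each coordinate }k,\qquad\quad\frac t1=\frac{\hat t'}{t'}\ \text{ for each }t .$$
Both sides take values in $[0,1]$. All the tests hold precisely when $z=z'$ and $z$ is exact.

The actions of the block are indexed in the following order. Each index $j$ has a *target* $\bar w(j,j)$ and weights $q_j(z)$ and $p_j(z')$.

1. Index $0$ has target $o$. It takes all the mass not assigned below.
2. Each test has two consecutive indices $j,j+1$, with targets $o+\frac1{10}(f(z),-f'(z'))$ and $o-\frac1{10}(f(z),-f'(z'))$. The weights $q_j$ and $p_j$ are $\varepsilon$ times the displayed denominators of $f$ and $f'$. We put $q_{j+1}=\Lambda q_j$ and $p_{j+1}=\Lambda p_j$.
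3. Each premise, with variable $t$, has one index. Its target is $(t,1-\hat t')$ and both weights are $\varepsilon$.

Here $\varepsilon>0$ is a rational so small that $p_0,q_0\ge\theta$. Complete the targets to a matrix by
$$\bar w(j,l)=(1,0)\ \text{ for }j<l,\qquad\bar w(j,l)=(0,1)\ \text{ for }j>l .$$
This borrows the idea that a staircase matrix is determined by its row and column sums (Ryser, 1957).

The weights cancel the denominators, so $d_j=\sum_lq_l\,\bar w_1(j,l)$ is affine in $z$. The map $z\mapsto q(z)$ is affine and injective. We may therefore write $d_j$ and $\ell_1=\mathrm{hd}_1z$ as rational linear forms in $q$, choosing $d_0(q)=o_1q_0+\sum_{l>0}q_l$. Define player 1's payoffs in the block by
$$(1-\delta)\,u_1(j,q)=\ell_1(q)-\delta\,d_j(q).$$

**Guards.** Let $e\in\Pi$ be the upper right corner of $R$ for a clause, or of $\Omega$ for the query. Take finitely many rational linear forms $g$ whose inequalities $g\le0$ cut the polytope $q(Q)$ out of the simplex. Include the three forms
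$$0,\qquad\theta|q|-q_0,\qquad\ell_1(q)-e_1|q| .$$
Player 1's guards are the forms $(\ell_1+Hg)/(1-\delta)$, for a large integer $H$.

Player 2's payoffs and guards are defined symmetrically, from $\ell_2=\mathrm{hd}_2z'$ and the column averages $\sum_jp_j\,\bar w_2(j,l)$. Assemble all of this with $Z$ and a large integer $L$.

### 5.2 Proof of universality

Call $(\mathrm{hd}_1z,\mathrm{hd}_2z')$ an *output* if $z,z'\in Q$ and some matrix $w$ with entries in $\bar V_\delta$ satisfies
$$\sum_lq_l\,(w_1-\bar w_1)(j,l)=0\ \text{ for all }j,\qquad\sum_jp_j\,(w_2-\bar w_2)(j,l)=0\ \text{ for all }l.\tag{3}$$
Let $O\subseteq R\cup\Omega$ be the set of outputs of all blocks.

**Lemma 12.** *If $H$ and then $L$ are chosen large enough, then*
$$B_\delta\bar V_\delta\subseteq O\cup\big((1-\delta)\operatorname{conv}Z+\delta\bar V_\delta\big)\qquad\text{and}\qquad\bar V_\delta\subseteq\operatorname{conv}(Z\cup O).$$

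*Proof.* Choose $H$ and $L$ so that
$$\kappa:=(1+1/H)\,\delta\,(2/\theta'-1)<1,\qquad L':=(1-\delta)L-\delta>0 .$$
By Lemma 11, applied to the second of the three forms, we can also ensure that $q_0\ge\theta'$ whenever player 1 uses an action of the block, and symmetrically. So in a generating pair that is not idle, some block has $p_0,q_0\ge\theta'$.

Let $\rho\ge0$ be least such that all of $\bar V_\delta$ satisfies
$$v_1\le1+\rho,\qquad v_2\le1+\rho,\qquad v_1+v_2\le h+\rho.\tag{4}$$
Let $(\sigma,w)$ generate $v$, with $w$ in $\bar V_\delta$. If $\sigma$ is idle, then $v\in(1-\delta)\operatorname{conv}Z+\delta\bar V_\delta$. So $v$ satisfies (4) with $\delta\rho\le\kappa\rho$ in place of $\rho$.

Otherwise put $x_1=v_1-\ell_1(q)$ and $x_2=v_2-\ell_2(p)$. Continuations are nonnegative, so the guards give $x_1\ge Hg(q)$ for every $g$. In particular
$$x_1\ge0,\qquad v_1\le e_1+(1+1/H)\,x_1 .$$
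Action $0$ is a best reply, and its expected continuation is at most $q_0w_1(0,0)+(1-q_0)(1+\rho)$. Substituting the formula for $d_0$ gives
$$x_1+L'(1-|q|)\le\delta q_0\big(w_1(0,0)-o_1\big)+\delta(1-q_0)\rho .$$
The left side is nonnegative, so the inequality survives dividing the right side by $q_0$. Do this, add the corresponding inequality for player 2, and use $w_1(0,0)+w_2(0,0)\le h+\rho$. The result is
$$x_1+x_2+L'(2-|p|-|q|)\le\delta(2/\theta'-1)\rho.\tag{5}$$
Since $e\in\Pi$, the point $v$ again satisfies (4) with $\kappa\rho$ in place of $\rho$. As $\bar V_\delta=\operatorname{conv}B_\delta\bar V_\delta$, we conclude that $\rho\le\kappa\rho$. Hence $\rho=0$.

Now (5) gives $x_1=x_2=0$ and $|p|=|q|=1$. The guards then force $q=q(z)$ and $p=p(z')$ with $z,z'\in Q$. All weights are positive, so each player is indifferent between all actions of the block. These indifference conditions are exactly (3), and so $v\in O$.

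For the second inclusion, $\bar V_\delta$ is compact and convex, so it is the convex hull of its extreme points. These lie in $B_\delta\bar V_\delta$. Since $\operatorname{conv}Z\subseteq\bar V_\delta$, an extreme point in $(1-\delta)\operatorname{conv}Z+\delta\bar V_\delta$ must lie in $\operatorname{conv}Z$. ∎

**Lemma 13.** *If (3) holds with entries in $\bar V_\delta$, then $z=z'$, the point $z$ is exact, and $\gamma(t)\in\bar V_\delta$ for every premise variable $t$.*

*Proof.* By Lemma 12, the entries of $w$ lie in $\Pi$ and satisfy (2). Put $\xi(j,l)=p_jq_l\,(w-\bar w)(j,l)$. The rows of $\xi_1$ and the columns of $\xi_2$ sum to zero. By (2),
$$0\le\xi_2\le-\Lambda\xi_1\ \text{ above the diagonal},\qquad0\le\xi_1\le-\Lambda\xi_2\ \text{ below it}.$$

Call an index *settled* if $\xi$ vanishes on its row and column. If all indices before $j$ are settled, then
$$\xi_1(j,j)=\sum_{l>j}|\xi_1(j,l)|,\qquad\xi_2(j,j)=\sum_{l>j}|\xi_2(l,j)|.\tag{6}$$
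Thus $w(j,j)\ge\bar w(j,j)$ in both coordinates, and equality settles $j$. Equality is forced if the target lies on the line $v_1+v_2=h$. In particular, index $0$ is settled.

Next let $j,j+1$ belong to a test, with all earlier indices settled. The coordinate sums of the two targets are $h-s$ and $h+s$, where $s=(f'(z')-f(z))/10$. Since the entries of $w$ lie in $\Pi$,
$$0\le(\xi_1+\xi_2)(j,j)\le p_jq_js,\qquad(\xi_1+\xi_2)(j+1,j+1)\le-\Lambda^2p_jq_js .$$
On the other hand, the sum of row $j+1$ and (6) give
$$\xi_1(j+1,j+1)\ge-\xi_1(j+1,j)\ge\Lambda\,\xi_2(j+1,j)\ge-\Lambda\,\xi_2(j,j).$$
Symmetrically, $\xi_2(j+1,j+1)\ge-\Lambda\,\xi_1(j,j)$. So $s\ge0$ and $-\Lambda^2s\ge-\Lambda s$, which forces $s=0$. The test holds, both targets lie on the line, and both indices are settled.

By induction all tests hold, so $z=z'$ is exact. This applies to every output. Hence $O\subseteq\gamma(J)\cup\Omega\subseteq\Gamma$, and Lemma 12 gives $\bar V_\delta\subseteq\Gamma$.

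Finally take the premise indices in order. Each has a target $\gamma(t)$, and the only point of $\Gamma$ that dominates $\gamma(t)$ is $\gamma(t)$ itself. So $w(j,j)=\gamma(t)$, and $j$ is settled. ∎

**Theorem 14 (Universality).** *For every rational $\delta$, every integer $N\ge1$ and every effectively closed $C\subseteq[0,1]^2$, there is a bimatrix game with rational payoffs such that*
$$C\subseteq V_\delta\subseteq B_\delta\bar V_\delta\subseteq C\cup U_N .$$
*In particular $V_\delta\cap[0,1]^2=C$ and $\operatorname{conv}C\subseteq\bar V_\delta\subseteq\operatorname{conv}(C\cup U_N)$.*

*Proof.* In the game above, let $J'=\{t\in J:\gamma(t)\in\bar V_\delta\}$ and take $t\in J'$. The point $\gamma(t)$ is extreme in $\Gamma$ and lies in $\operatorname{conv}(Z\cup O)\subseteq\Gamma$. So it belongs to $Z\cup O$. It is in neither $Z$ nor $\Omega$, so it is an output of a clause. By Lemma 13, the premises of that clause lie in $J'$.

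Thus $J'$ is the image of a supported interpretation, and $J'\subseteq J^*$. Applying Lemma 13 to an arbitrary output now gives
$$O\subseteq\gamma(J^*)\cup\phi(C).$$

Conversely, let $W=Z\cup S\cup\gamma(J^*)\cup\phi(C)$. We claim that $W\subseteq B_\delta W$. The points of $Z\cup S$ lie in $(1-\delta)Z+\delta W$. Every other point is $\mathrm{hd}\,z$ for an exact $z$ with premises in $J^*$. To generate it, play $p(z)$ and $q(z)$, with continuation $\bar w$ inside the block and $0$ outside. All these continuations lie in $W$. Every action of the block yields $\ell_i\ge0$, its guards yield at most $\ell_i$, and all other actions yield at most $0$. This proves the claim, so $\phi(C)\subseteq V_\delta$.

By Lemma 12, $n_s\le0$ on $\bar V_\delta$. By the same lemma, every point of $B_\delta\bar V_\delta$ outside $\phi(C)$ therefore has $n_s\le-(1-\delta)\nu$ for both $s$.

Now apply $\phi^{-1}$ to the stage payoffs. This is an increasing rational affine change of each player's utility, and it transforms $V_\delta$, $\bar V_\delta$ and $B_\delta\bar V_\delta$ in the same way. The theorem follows from (1). ∎

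By Fact 4, only effectively closed sets can occur as $V_\delta\cap[0,1]^2$ for a rational game and rational $\delta$. So Theorem 14 characterises these sets. Its consequences under public randomisation are as follows.

**Corollary 15.** *Fix a rational $\delta$. Each of the following is realised by some rational bimatrix game.*

1. *$\bar V_\delta\cap[0,1]^2$ is the region under a prescribed concave $f$ with $f(0)=1$ and $f(1)=0$, provided this region is effectively closed and the slopes of $f$ are bounded away from $0$ and $-\infty$.*
2. *The rational points of $\bar V_\delta$ are not computably enumerable. Hence no sound, computably enumerable proof system derives all true statements $v\in\bar V_\delta$ with $v$ rational.*
3. *$(\frac12,\frac12)\in\bar V_\delta$, but every finite-state payoff at $\delta$ has $v_1+v_2\le-1$.*

*Proof.* (1) Let $C$ be the region, and choose $N$ so that the slopes lie in $[-N,-1/N]$. At every point of the graph there is a supporting line with slope in this range, and $U_N$ lies below it.

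(2) Let $f(x)=1-(x+x^2)/2$ and $N=2$. Let $C$ consist of $(0,1)$ and the points $(2^{-m},f(2^{-m}))$ for which the $m$th Turing machine never halts. By strict concavity and the argument for (1), the point $(2^{-m},f(2^{-m}))$ lies in $\bar V_\delta$ exactly when it lies in $C$.

(3) Take $N=1$ and $C=\{(t,1-t),(1-t,t)\}$ with $t=1/\pi$. Every invariant lies in $B_\delta\bar V_\delta\subseteq C\cup U_1$. The invariants with $m$ points form a semialgebraic family. So if one of them had a point with $v_1+v_2>0$, then one with algebraic coordinates would too. But $C$ has no algebraic point. ∎

In (3), Theorem 7 shows that $\delta$ is the critical factor of $(\frac12,\frac12)$. That payoff becomes finite-state after any increase in patience.

## 6. Critical Factors without Public Randomisation

We now construct a single game that reads its own discount factor. Fix rationals $0<a<b<1$ with
$$\frac1{1-b}-\frac1{1-a}<\frac a{4000}.\tag{7}$$
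This implies $b/a<1.001$. Let $D\subseteq[a,b]$ be effectively closed. Apply Lemma 9 to $\{(a/\delta,0):\delta\in D\}$ and substitute $y=0$ in the query. Choose rational affine embeddings $\iota_X:[-1,2]\to[\frac12,\frac34]$ with disjoint images.

There is a $50\times50$ block for each clause, one for the query, and one *reference* block. In each block we read player 1's mixed action as the values
$$x=1000\,p_1,\qquad t_j=100\,p_{j+2}-1\quad(0\le j\le19).$$
Let $Q$ be the polytope of distributions with $x\in[0.99,1]$, all $t_j\in[0,1]$, and $p_j\ge0.01$ for $j\ge2$.

Let $\mathrm{hd}(p)$ be $\iota_{X_0}(t_0)$ in a clause block, $0$ in the query block and $1$ in the reference block. Each column $l$ has an affine *request* $\rho_l(p)$. A clause or query block has

* a *calibration* column with request $1$;
* a column with request $\iota_{X_j}(t_j)$ for each premise;
* a column with request $\rho$ for each of the at most 20 equations $\rho=0$ defining its affine subspace, scaled so that $|\rho|<\frac12$ when all variables lie in $[-1,2]$.

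All other columns have request $0$, and we number the columns so that column $1$ is one of these.

Within a block, player 1 receives $50$ on the diagonal and $0$ off it. Column $l$ pays player 2
$$1-\mathrm{hd}(p)+\frac{a}{1000}\,\rho_l(p),$$
where we regard affine functions on the simplex as linear forms.

Player 1 has the guards $H(|q|/100-q_l)$, one for each $l$. Player 2 has the guards $Hg$, for rational forms $g$ that cut out $Q$, and one *temptation* guard $\frac1{1-a}-\mathrm{hd}(p)$. Assemble the game with $Z=\{0\}$.

By Lemma 11, we can choose $H$ and $L$ so that the following holds for every $\delta\le b$. In any generating pair with continuations in $V_\delta$ that is not idle, some block has
$$q_l>0\ \text{ for all }l,\qquad x\in(0.9,1.1),\qquad t_j\in[-1,2],\qquad p_j>0.009\ \text{ for }j\ge2.\tag{8}$$

For a payoff $v$, call $d=(1-v_2)/(1-\delta)$ its *deficit*. Let $F$ be the set of deficits of the payoffs in $V_\delta$ with $v_1=1$. Put $s=\frac1{1-\delta}-\frac1{1-a}$.

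**Lemma 16.** *Let $\delta\le b$ and $d\in F$. Then there are a block, a distribution $p$ on its rows satisfying the bounds in (8), and $d(j,l)\in F$ such that $d\le\mathrm{hd}(p)+s$ and*
$$d=\mathrm{hd}(p)-\frac a{1000}\,\rho_l(p)+\delta\sum_jp_j\,d(j,l)\qquad\text{for every column }l.\tag{9}$$

*Proof.* Let $(\sigma,w)$ generate $v\in V_\delta$, with $w$ in $V_\delta$. If $\sigma$ is idle, its reward is $0$. Otherwise every row of some block is a best reply, by (8). The row with least $q_j$ has stage payoff at most $50q_j\le1$. In both cases $v_1\le1-\delta+\delta\max w_1$. Hence $v_1\le1$ throughout $V_\delta$.

Suppose $v_1=1$. Then $\sigma$ is not idle, $q$ is uniform on the block with $|q|=1$, and $w_1=1$ on the whole block. Against this $q$, an action outside the block yields at most $\delta$, so $|p|=1$.

Let $d(j,l)$ be the deficit of $w(j,l)$. Player 2's indifference between the columns is (9). The temptation guard gives $v_2\ge(1-\delta)\big(\frac1{1-a}-\mathrm{hd}(p)\big)$, which is the stated inequality. ∎

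**Theorem 17.**

1. *Let $a<b$ be rationals in $(0,1)$ satisfying (7). For every effectively closed $D\subseteq[a,b]$ there is a rational bimatrix game with*
$$\{\delta\le b:(1,1)\in V_\delta\}=D .$$
2. *A real $\alpha\in(0,1)$ equals $\inf\{\delta:v\in V_\delta\}$ for some rational bimatrix game and rational $v$ if and only if $\alpha$ is left-computable.*

*Proof.* (1) We must show, for $\delta\le b$, that $0\in F$ exactly when $\delta\in D$.

Since $\mathrm{hd}\ge0$, column $1$ of (9) gives $\inf F\ge\delta\inf F$ whenever $F$ is nonempty. So all elements of $F$ are nonnegative, and in Lemma 16 we have
$$\mathrm{hd}(p)\le d\le\mathrm{hd}(p)+s .$$
If $\delta<a$ then $s<0$, so $F$ is empty.

Let $\delta\in[a,b]$. Column $1$ gives $\delta p_j\,d(j,1)\le s<a/4000$, whereas $\delta p_j>0.9a/1000$. So every $d(j,1)$ is below $\frac12$. An element of $F$ below $\frac12$ comes from the query block, and is therefore $\delta$ times an average of elements of $F$ below $\frac12$. Taking suprema shows that all such elements are $0$. It follows that $d=\mathrm{hd}(p)$ in Lemma 16, and that
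$$F\subseteq\{0\}\cup[\tfrac12,\tfrac34]\cup\{1\}.$$

Equation (9) now reads
$$\frac{\delta x}a\,d(1,l)+\sum_{j\ge2}\frac{1000\,\delta p_j}a\,d(j,l)=\rho_l(p).$$
The coefficients in the sum exceed $9$ and $\rho_l\le1$, so $d(j,l)=0$ for $j\ge2$. In the calibration column, $d(1,l)=a/(\delta x)>\frac34$. This forces $d(1,l)=1$ and $x=a/\delta$.

Hence $\rho_l(p)=d(1,l)\in F$ in every column. In an equation column this means $\rho_l(p)=0$. In a premise column it means $\iota_{X_j}(t_j)\in F$. The interpretation $X\mapsto\iota_X^{-1}(F)$ is therefore supported. If $0\in F$, it comes from the query block. Then $(a/\delta,0)$ is an answer, and $\delta\in D$.

Conversely, let $\delta\in D$. Let $F^*$ consist of $0$, $1$ and the image of the greatest supported interpretation. Let $W$ consist of the origin and the points $(1,\,1-(1-\delta)d)$ for $d\in F^*$.

Given $d\in F^*$, choose a block and $p\in Q$ with $x=a/\delta$, with $\mathrm{hd}(p)=d$, and with all requests in $F^*$. This is possible for $d=0$ because $\delta\in D$. For $d=1$ use the reference block, and for the other values use supportedness.

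Play $p$ against the uniform $q$. Use the continuations in $W$ with first coordinate $1$ and deficits $d(1,l)=\rho_l(p)$ and $d(j,l)=0$ for $j\ge2$. Use the origin outside the block. Every row then yields $1$, and (9) holds. The temptation guard is unprofitable because $s\ge0$, and all other actions yield at most $0$. Thus $W\subseteq B_\delta W$, and $(1,1)\in V_\delta$.

(2) If $\alpha$ is left-computable, choose rationals $a<\alpha<b$ satisfying (7), and apply (1) to $D=[\alpha,b]$.

Conversely, let $\alpha$ be such an infimum, and fix a rational $a\in(0,\alpha)$. By Fact 4 and compactness, a rational $a'\in[a,1)$ is below $\alpha$ exactly when there is an $m$ such that $v\notin K_m(\delta)$ for all $\delta\in[a,a']$. This condition is semi-decidable. ∎

Some bound on the length of $[a,b]$ is needed in (1). Playing two independent copies of an equilibrium in alternate rounds, as in Ellison (1994), shows that $V_{\delta^2}\subseteq V_\delta$. So the statement fails when $b^2\ge a$. We have not tried to optimise (7).

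## 7. Conclusions and Future Work

For the stage games of Definition 1, with discounting and public randomisation, finite coinduction proves every true claim that a payoff target is attainable, except possibly at the target's critical discount factor. For effective games and closed semialgebraic targets, that factor is computable. Already for two players in mixed strategies, no effective proof system removes the exception, and computability is lost without public randomisation.

Several questions remain. We have no bound on the size of the invariants, and hence none on the running time in Theorem 7. Games with state are not covered, because their equilibrium payoffs need not increase with the discount factor. Finally, both universality theorems use mixed actions, and we do not know whether the critical factor is computable for pure strategies without public randomisation.

## Appendix A. Omitted Proofs

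*Proof of Fact 3.* The values of the states of an equilibrium machine form an invariant. Conversely, given an invariant $I$, take $I$ as the set of states. For each $v\in I$ choose a generating pair $(\sigma,w)$ with $w$ in $\operatorname{conv}I$. Put $\mathrm{now}\,v=\sigma$, and let $\mathrm{ltr}\,v\,y$ be a lottery on $I$ with mean $w(y)$. The identity is a bounded solution of the value equation, so it is the value, and the machine is an equilibrium. Both passages preserve finiteness.

All values lie in the closed convex hull of $r(\Sigma)$, so the union $I^*$ of all invariants is itself an invariant. By monotonicity so is $B_\delta(\operatorname{conv}I^*)$, which therefore equals $I^*$. Since $\bar V_\delta=\operatorname{conv}I^*$, the claims about $\bar V_\delta$ follow. Omitting lotteries and convex hulls gives the claim about $V_\delta$. ∎

*Proof of Fact 4.* Let $K_0$ be a rational cube containing $r(\Sigma)$, and put $K_{m+1}=\operatorname{conv}B_\delta K_m$. By induction these sets decrease and contain $\bar V_\delta$.

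By Carathéodory's theorem, membership in $K_{m+1}$ is witnessed by $n+1$ weights and $n+1$ generating pairs with continuations in $K_m$. This is a first-order condition. The witnesses range over a compact set and are subject to closed conditions, so the graph of $K_{m+1}$ is closed.

Passing to a convergent subsequence of witnesses shows that $K=\bigcap_mK_m$ satisfies $K\subseteq\operatorname{conv}B_\delta K$. Then $B_\delta K$ is an invariant, so $K\subseteq\bar V_\delta$. For $V_\delta$, omit the convex hulls. ∎
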